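\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\par\smallskip\noindent{Proof.} }{\hfill $\Box$\par\bigskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\def\dg{{\rm diag}}
\def\val{{\rm val}}
\def\PRbar{\overline{\rm PR}}
\def\Pbar{\overline{\rm P}}

\begin{document}

\begin{center}
{\LARGE Tightness of Lift-and-Convexification for Semi-Continuous
Quadratic Programming:\\[4pt] A Short Proof}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns two reformulations of convex quadratic programs with
semi-continuous variables: the perspective reformulation and the
lift-and-convexification reformulation of Wu, Sun, Li and Zheng. The main
theorem of those authors says that, with the best parameters on each side, the
two continuous relaxations give the same bound. We prove it from one
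observation: the two objective functions can be written as $L+\sum_iS_i/y_i$
and $L+\sum_iS_i$, with the same $L$ and the same nonnegative $S_i$. The lifted
objective is thus squeezed between $L$ and the perspective objective, and one
perspective cut per variable makes the two outer minima equal. The proof uses no
semidefinite program, no gradient and no optimal solution of either relaxation.
It also covers the case where some $y_i$ vanishes at the optimum. In that case
the parameter formula in the original preprint can fail, and we supply a correct one.
\end{abstract}

\section{Introduction}

Our subject is the mixed-integer quadratic program (MIQP)
\begin{align*}
({\rm P})~~\min&~~f(x,y)=x^TQx+c^Tx+h^Ty\\
{\rm s.t.}&~~Ax+By\le d,\\
&~~a_iy_i\le x_i\le b_iy_i,~y_i\in\{0,1\},~i=1,\ldots,n.
\end{align*}
The data are a symmetric matrix $Q\succeq0$ of order $n$, matrices
$A,B\in\Re^{m\times n}$, and vectors $a,b,c,h\in\Re^n$ and $d\in\Re^m$, with
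$a_i<b_i$ for all $i$. We take (P) to be feasible. Each $x_i$ is
{\em semi-continuous}: it is zero or lies in $[a_i,b_i]$. Such variables
describe minimum production levels, buy-in thresholds in portfolio selection,
and the choice of predictors in regression.

Branch-and-bound methods for (P) need a tight continuous relaxation. The
perspective reformulation provides one, at the price of fractional terms in the
objective. Wu, Sun, Li and Zheng \cite{wu2015} introduced a family of
reformulations that remain convex MIQPs. Their main result
\cite[Theorem 6]{wu2015} is that the best member of this family is exactly as
tight as the best perspective reformulation. We give a short proof of this
result under the same hypotheses, including the existence of best parameters.
No result of \cite{wu2015} is used. The only tool is the classical minimax
theorem, and we also show how to do without it in a few lines.

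In \S 2, we recall the two reformulations and the earlier arguments. The whole
proof is in \S 3. In \S 4, which is not needed for the proof, we discuss how to
compute the parameters. Some final remarks form \S 5.

{\it Notation:} The optimal value of a problem $(\cdot)$ is written
$\val(\cdot)$. The symbols $e$ and $e_i$ stand for the vector of ones and the
$i$th unit vector, $s\circ y$ is the componentwise product, and $0/0=0$. We put
\begin{align*}
T&=[a_1,b_1]\times\cdots\times[a_n,b_n],\\
\Omega&=\{(s\circ y,y)\mid s\in T,~y\in[0,1]^n\},\\
X&=\{(x,y)\in\Omega\mid Ax+By\le d\}.
\end{align*}
Thus $\Omega$ is described by $a_iy_i\le x_i\le b_iy_i$ and $0\le y_i\le1$, and
the nonempty polytope $X$ is the feasible region of the continuous relaxation
of (P).

\section{Literature review and related work}

The perspective reformulation is due to Frangioni and Gentile
\cite{fg2006,fg2007}. For $\rho\in\Re^n$, let
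$g_\rho(x,y)=f(x,y)-\sum_i\rho_ix_i^2$. The continuous relaxation is
\[
(\PRbar(\rho))~~\min_{(x,y)\in X}~f_\rho(x,y)
=g_\rho(x,y)+\sum_{i=1}^n\rho_i\frac{x_i^2}{y_i},
\]
and the best parameter is a solution of
\[
({\rm MAX}\rho)~~\max\{\val(\PRbar(\rho))\mid\rho\ge0,~Q-\dg(\rho)\succeq0\}.
\]
On $\Omega$, the fraction $x_i^2/y_i$ is the maximum of the {\em perspective
cuts} $2t_ix_i-t_i^2y_i$ over $t_i\in[a_i,b_i]$ (see \cite{fg2006}).

Lift-and-convexification \cite{wu2015} instead adds to $f$ a quadratic function
that vanishes at the feasible points of (P). The continuous relaxation is
\[
(\Pbar(u,v))~~\min_{(x,y)\in X}~f_{u,v}(x,y)
=f(x,y)+\sum_{i=1}^n(u_ix_iy_i+v_iy_i^2-u_ix_i-v_iy_i),
\]
and the best parameters are a solution of
\[
({\rm MAX}uv)~~\max\{\val(\Pbar(u,v))\mid u,v\in\Re^n,~
f_{u,v}\mbox{ is convex on }\Re^{2n}\}.
\]
Both parameter problems can be solved by semidefinite programming (SDP)
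\cite{zheng2014,wu2015}. The theorem of Wu et al.\ is that their optimal values agree.

The argument in \cite{wu2015} converts parameters in both directions and checks
each conversion on a block matrix. In one direction, it takes
$\rho_i=u_i^2/(4v_i)$ and expands $f_\rho-f_{u,v}$ as a weighted sum of squares.
In the other, it takes a minimizer $(x^*,y^*)$ of $(\PRbar(\rho))$, sets
\begin{equation}\label{old}
u_i=-2\rho_i\,x_i^*/y_i^*,\qquad v_i=\rho_i\,(x_i^*/y_i^*)^2,
\end{equation}
and compares the gradients and the values of the two objectives at $(x^*,y^*)$.
This comparison is not available when $y_i^*=0<\rho_i$, and
Example~\ref{ex} shows that (\ref{old}) can then give a strictly weaker bound.
(These comments concern the preprint \cite{wu2015}; we have not examined the
journal version \cite{wu2017}.) We keep the first conversion, the shape of
(\ref{old}) and the sum-of-squares comparison, all of which are due to Wu et al.
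What we add is a third function $L$ lying below both objectives, which lets us
replace the ratios $x_i^*/y_i^*$ by a free parameter.

The closest later result that we know is that of Han, G\'omez and Atamt\"urk
\cite[Theorem 1]{han2020}. For a model with complementarity constraints in place
of the bounds $a,b$, they show that Shor's relaxation is equivalent to the SDP
form of the optimal perspective relaxation. Their proof dualizes an auxiliary
SDP, takes a Schur complement and estimates the resulting terms. Further
duality arguments are needed to pass from such a statement to
$({\rm MAX}\rho)$ and $({\rm MAX}uv)$. Hou et al.\ \cite{hou2026} obtain a
related reduction for sparse quadratic programs.

Saddle-point arguments have been applied to perspective relaxations before.
Pilanci et al.\ \cite{pilanci2015} and Bertsimas et al.\ \cite{bertsimas2021} use
min-max forms of problems with a ridge term, and Dong et al.\ \cite{dong2015} apply
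the minimax theorem in the variable $\rho$. Frangioni et al.\ \cite{ffg2017} use
multipliers of the perspective relaxation to give a different reformulation the
perspective bound. We borrow that idea in \S 4.

\section{Equality of the two bounds}

Given any $\rho,u,v\in\Re^n$, define
\[
L=g_\rho(x,y)-u^Tx-v^Ty,\qquad S_i=\rho_ix_i^2+u_ix_iy_i+v_iy_i^2.
\]
Collecting terms gives
\begin{equation}\label{id}
f_{u,v}=L+\sum_{i=1}^nS_i,\qquad f_\rho=L+\sum_{i=1}^n\frac{S_i}{y_i}.
\end{equation}
The first identity holds everywhere. The second holds whenever $y>0$, and also
throughout $\Omega$, where $y_i=0$ forces $x_i=S_i=0$. Since $0\le y_i\le1$ on
$\Omega$, we obtain
\begin{equation}\label{squeeze}
L\le f_{u,v}\le f_\rho~\mbox{ on }\Omega,\quad\mbox{provided that all }S_i\ge0.
\end{equation}
The right-hand inequality yields one half of the result, and the left-hand
inequality yields the other.

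\begin{thm}\label{upper}
Let $(u,v)$ be feasible for $({\rm MAX}uv)$, and put
$\rho_i=-\min_{r\in\Re}(u_ir+v_ir^2)$. Then
\begin{description}
\item[(a)] $\rho$ is well defined and feasible for $({\rm MAX}\rho)$,
\item[(b)] $\val(\Pbar(u,v))\le\val(\PRbar(\rho))$.
\end{description}
\end{thm}
\begin{proof}
(a) By convexity, the quadratic part $H(x,y)=x^TQx+\sum_i(u_ix_iy_i+v_iy_i^2)$
of $f_{u,v}$ is nonnegative. So the polynomial
$u_ir+v_ir^2=H(e_i,re_i)-Q_{ii}$ is bounded below and has a minimizer
$\bar r_i$. It vanishes at $r=0$, whence $\rho_i\ge0$. Moreover,
$x^T(Q-\dg(\rho))x=H(x,\bar r\circ x)\ge0$ for all $x$.

(b) By the choice of $\rho_i$, the quadratic form $S_i$ is nonnegative at every
point $(1,r)$, hence everywhere by homogeneity and continuity. Now apply
(\ref{squeeze}).
\end{proof}

For the converse, we choose $(u,v)$ so that each $S_i$ is a square.

\begin{thm}\label{lower}
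Let $\rho$ be feasible for $({\rm MAX}\rho)$. For $t\in T$, put
$u_i(t)=-2\rho_it_i$ and $v_i(t)=\rho_it_i^2$. Then
\begin{description}
\item[(a)] $(u(t),v(t))$ is feasible for $({\rm MAX}uv)$ for every $t\in T$,
\item[(b)] $\val(\Pbar(u(t),v(t)))=\val(\PRbar(\rho))$ for some $t\in T$.
\end{description}
\end{thm}
\begin{proof}
With these parameters, $S_i=\rho_i(x_i-t_iy_i)^2$, and $L$ becomes
\[
L_t(x,y)=g_\rho(x,y)+\sum_{i=1}^n\rho_i(2t_ix_i-t_i^2y_i).
\]

(a) The functions $L_t$ and $S_i$ are convex in $(x,y)$, and so is their sum
$f_{u(t),v(t)}$.

(b) We have $\max_{t\in T}L_t=f_\rho$ on $X$. Indeed, $L_t\le f_\rho$ by
(\ref{squeeze}), with equality by (\ref{id}) when $t$ is chosen so that
$x=t\circ y$. On the product of nonempty compact convex sets $X\times T$, the
function $L_t(x,y)$ is continuous, convex in $(x,y)$, and concave in $t$ because
$\rho_iy_i\ge0$. The minimax theorem \cite[Corollary 37.6.2]{rockafellar} states
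that under these hypotheses the minimum and the maximum are attained and can be
interchanged. Hence $\max_{t\in T}\min_XL_t=\min_Xf_\rho$, that is,
\begin{equation}\label{tight}
\min_XL_t=\min_Xf_\rho\quad\mbox{for some }t\in T.
\end{equation}
By (\ref{squeeze}), $\min_Xf_{u(t),v(t)}$ lies between these two equal numbers.
\end{proof}

Together, the two theorems give \cite[Theorem 6]{wu2015}.

\begin{thm}\label{main}
Problems $({\rm MAX}\rho)$ and $({\rm MAX}uv)$ have optimal solutions, and any
such solutions $\rho^*$ and $(u^*,v^*)$ satisfy
\[
\val(\Pbar(u^*,v^*))=\val(\PRbar(\rho^*)).
\]
\end{thm}
\begin{proof}
The feasible set of $({\rm MAX}\rho)$ contains $0$, is closed, and lies in the
box $0\le\rho_i\le Q_{ii}$. The objective is an infimum of affine functions of
$\rho$, hence upper semicontinuous. So $\rho^*$ exists. By Theorem~\ref{upper},
no feasible $(u,v)$ gives a bound above $\val(\PRbar(\rho^*))$. By
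Theorem~\ref{lower}, some feasible $(u,v)$ attains this value.
\end{proof}

In particular, optimal parameters can be carried from either problem to the other.

\begin{cor}\label{transfer}
Theorem~\ref{upper} turns an optimal solution of $({\rm MAX}uv)$ into one of
$({\rm MAX}\rho)$. If $\rho$ is optimal for $({\rm MAX}\rho)$ and $t$ is as in
{\rm(\ref{tight})}, then $(u(t),v(t))$ is optimal for $({\rm MAX}uv)$.
\end{cor}

\begin{rem}{\rm
Here is a proof of (\ref{tight}) that avoids the minimax theorem. For
$\epsilon>0$, let $z^\epsilon=(x^\epsilon,y^\epsilon)$ minimize $f_\rho$ on the
translate $X_\epsilon=X+\epsilon(a,e)$, where $y>0$ and $f_\rho$ is smooth.
Write $x^\epsilon=t^\epsilon\circ y^\epsilon$; then $t^\epsilon\in T$. The difference
$f_\rho-L_{t^\epsilon}=\sum_i\rho_i(x_i-t_i^\epsilon y_i)^2/y_i$ vanishes to
second order at $z^\epsilon$. So $z^\epsilon$ satisfies the first-order
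optimality condition for the convex function $L_{t^\epsilon}$ on $X_\epsilon$,
and therefore
\[
L_{t^\epsilon}(z^\epsilon)\le L_{t^\epsilon}(z+\epsilon(a,e))
\quad\mbox{for all }z\in X.
\]
Let $\epsilon\to0$ along a sequence on which
$(z^\epsilon,t^\epsilon)\to(\bar z,t)\in X\times T$. Then $\bar z$ minimizes
$L_t$ on $X$, and $L_t(\bar z)=f_\rho(\bar z)$ because $\bar x=t\circ\bar y$.
Since $L_t\le f_\rho$, this gives (\ref{tight}).
}\end{rem}

\section{Computation of the parameters}

Formula (\ref{old}) was designed to produce $(u,v)$ from a single solution of
the perspective relaxation. It sets $u_i=v_i=0$ when $y_i^*=0$. The following
example, obtained by adding a fixed cost to \cite[Example 1]{wu2015}, shows that
this can lose the bound. Thus Theorem 5(b) and Corollary 3(b) of \cite{wu2015}
do not hold as stated.

\begin{exam}\label{ex}{\rm
Let $n=1$, $f=x^2-4x+5y$ and $[a,b]=[1,3]$, with no other constraints. For
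$\rho=1$ we have $f_\rho=y+(x-2y)^2/y$, whose only minimizer on $X$ is the
origin, with value $0$. This $\rho$ is optimal, since every $f_\rho$ vanishes at
the origin. Formula (\ref{old}) returns $u=v=0$, and
$\val(\Pbar(0,0))\le f(1,1/3)=-4/3$. In contrast, $t=2$ gives $(u,v)=(-4,4)$ and
$f_{u,v}=y+(x-2y)^2$, whose minimum on $X$ is $0$.
}\end{exam}

A single solution is nevertheless enough if its multipliers are used as well.
Let $\rho$ be feasible for $({\rm MAX}\rho)$ and put $V=\val(\PRbar(\rho))$.
Call $\eta\ge0$ an {\em optimal multiplier} if
\[
f_\rho(x,y)+\eta^T(Ax+By-d)\ge V\quad\mbox{on }\Omega.
\]
One always exists. Strong duality for the convex quadratic program $\min_XL_t$
in (\ref{tight}) gives this inequality with $L_t$ in place of $f_\rho$, and
$L_t\le f_\rho$ on $\Omega$.

\begin{thm}\label{explicit}
Let $z^*=(x^*,y^*)$ solve $(\PRbar(\rho))$, let $\eta$ be an optimal multiplier,
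and put $w=2(Q-\dg(\rho))x^*+c+A^T\eta$. For each $i$, let $t_i$ minimize
$\rho_is^2+w_is$ over $s\in[a_i,b_i]$. Then
$\min_XL_t=\val(\Pbar(u(t),v(t)))=V$.
\end{thm}
\begin{proof}
Let $G=g_\rho+\eta^T(Ax+By-d)$ and $p=\sum_i\rho_ix_i^2/y_i$. Both are convex on
$\Omega$, and $z^*$ minimizes $G+p$ there, with value $V$. Let $\ell$ be the
tangent affine function of $G$ at $z^*$; its coefficient of $x$ is $w$. For
$z\in\Omega$ and $0<\theta\le1$, minimality and the convexity of $p$ give
\[
G(z^*+\theta(z-z^*))-G(z^*)+\theta\,(p(z)-p(z^*))\ge0.
\]
Dividing by $\theta$ and letting $\theta\to0$, we get $\ell+p\ge V$ on $\Omega$.

Now let $(x,y)\in X$, with $x=s\circ y$ and $s\in T$. As $g_\rho\ge G\ge\ell$ on $X$,
\begin{align*}
L_t(x,y)&\ge\ell(x,y)+\sum_{i=1}^n\rho_i(2t_ix_i-t_i^2y_i)\\
&=(\ell+p)(t\circ y,y)+\sum_{i=1}^n(2\rho_it_i+w_i)(s_i-t_i)y_i.
\end{align*}
The first term is at least $V$, and each summand is nonnegative by the choice of
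$t_i$. Hence $\min_XL_t\ge V$, and (\ref{squeeze}) gives both equalities.
\end{proof}

When $\rho_i>0$, the number $t_i$ is the point of $[a_i,b_i]$ nearest to
$-w_i/(2\rho_i)$. In Example~\ref{ex}, $w=-4$ and we recover $t=2$.

\section{Concluding remarks}

We have derived the equality of the two bounds from the identities (\ref{id}).
They also describe the resulting reformulation: it replaces each term
$\rho_ix_i^2/y_i$ by one perspective cut, which secures the bound, plus the
square $\rho_i(x_i-t_iy_i)^2$, which restores the objective value at the
feasible points of (P). The arguments of \S 3 use only that $X$ is a nonempty
compact convex subset of $\Omega$. Theorems~\ref{upper}--\ref{main} therefore
remain true when $Ax+By\le d$ is replaced by any closed convex constraints that
leave the problem feasible.

\end{document}
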